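\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ns}{\mathcal{N}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\bf Reinforcement Learning in Non-Stationary Linear-Quadratic Mean-Field Games: Minimax Rates without Contraction or a Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to learn the non-stationary mean-field equilibrium (MFE) of a discrete-time, infinite-horizon linear-quadratic mean-field game (LQ-MFG). The guarantee of Zaman, Zhang, Miehling and Ba\c{s}ar for accuracy $\epsilon$ requires a contraction assumption, an exact simulator of the population, and $\Omega(\epsilon^{-10})$ samples. We show that $O(\epsilon^{-2}\log(1/\delta))$ samples from one trajectory of one agent suffice, with probability $1-\delta$, whenever a bounded MFE exists for every initial mean. The equilibrium dynamics need not be asymptotically stable. More generally, if the powers of the $m\times m$ equilibrium state matrix are bounded by $M(t+1)^{k-1}$, the minimax sample complexity is $\Theta(\min\{M^2\epsilon^{-2k},\epsilon^{-2m}\}\log(1/\delta))$. Every controllable and observable game belongs to one of these classes. The main tool is a Riccati perturbation bound that remains valid when the optimal closed loop has eigenvalues on the unit circle. We also bound the Nash gap of the learned controller in the finite-population game.
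\end{abstract}

\section{Introduction}

Multi-agent reinforcement learning (RL) becomes intractable as the number of agents grows. Mean-field games (MFGs) \cite{hcm,ll} avoid this growth by letting one representative agent respond to the average behavior of the population. A \emph{mean-field equilibrium} (MFE) is an average trajectory that is reproduced by the response to it.

Linear-quadratic MFGs (LQ-MFGs), in which agents with linear dynamics track the population average, are the basic test case. Zaman, Zhang, Miehling and Ba\c{s}ar \cite{zzmb} gave an RL algorithm for their \emph{non-stationary} MFE over an infinite horizon. Under a contraction assumption, they showed that the equilibrium trajectory obeys $\bar Z^*_{t+1}=F^*\bar Z^*_t$. Their main theorem \cite[Theorem~1]{zzmb} learns $F^*$ and the equilibrium gain $K^*$ to accuracy $\epsilon$. It prescribes $\Omega(\epsilon^{-10})$ samples for each call to the critic. It also uses a \emph{state aggregator}, a simulator that returns the exact population dynamics under a given controller.

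The contraction assumption forces $\|F^*\|<1$, which excludes some of the simplest tracking games. Agents that are penalized only for disagreement and for effort have no reason to damp a neutral mode of the population. For single integrators $F^*=1$, and for double integrators $F^*$ is a Jordan block. In such games the Riccati equation behind $F^*$ has no stabilizing solution, so the finite-sample theory of the linear quadratic regulator (LQR) does not apply to it either.

\medskip
\noindent\textbf{Contribution.}
We treat every game in the model of \cite{zzmb}, with no contraction assumption and no aggregator. Suppose that $\|(F^*)^t\|\le M(t+1)^{k-1}$, as is always true for some $M$ and some $k$ at most the state dimension $m$.
(\textbf{1}) An actor-critic algorithm learns $(K^*,F^*)$ from $O(M^2\epsilon^{-2k}\log(1/\delta))$ samples of a single trajectory (Theorem~\ref{thm:main}). The constant does not depend on any stability margin of $F^*$. The case $k=1$ consists exactly of the games that have an MFE in the sense of \cite{zzmb} for every initial mean. The assumption of \cite{zzmb} gives $k=M=1$.
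(\textbf{2}) We prove a lower bound for all adaptive learners. It identifies the minimax sample complexity jointly in $\epsilon$, $\delta$ and $M$, with no logarithmic gap (Theorem~\ref{thm:lower}).
(\textbf{3}) For $k=1$, feeding the empirical average into the learned controller gives an $\epsilon$-Nash equilibrium ($\epsilon$-NE) with $O(1/\epsilon)$ samples and $O(\epsilon^{-1/2})$ agents (Theorem~\ref{thm:nash}).

\medskip
\noindent\textbf{Related Work.}
The model of \cite{zzmb} was extended to several populations in \cite{zmb}, with a zeroth-order learning method. Stationary equilibria are learned in \cite{fu}. For known models, Chen and Huang \cite{ch} replace contraction by the requirement that a Hamiltonian matrix have no eigenvalue on the stability boundary. The idea of learning an MFE by running policy iteration on two Riccati equations is due, in continuous time, to Xu, Shen and Huang \cite{xsh}; see also \cite{zg}. We adopt this reduction.

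For LQR, an $\epsilon$-accurate gain can be learned from $\tilde O(\epsilon^{-2})$ samples by certainty equivalence \cite{mtr,sf}, policy iteration \cite{ktr} or actor-critic methods \cite{jkl}. Perturbation bounds for stabilizing Riccati solutions appear in \cite{mtr,sf} and, by frequency-domain methods, in \cite{nbs}. Combined with the reduction above, bounds of this kind give the rate $\epsilon^{-2}$ when $F^*$ is stable, with constants that diverge as its stability margin vanishes. On the stability boundary, continuity of the maximal Riccati solution is classical \cite{lr}, and fractional-power expansions are known for Hamiltonian eigenvalues \cite{mx}. What is new here, to our knowledge, is a non-asymptotic bound that holds uniformly up to and on that boundary, and the minimax rates that follow from it. For finite populations, \cite{zzmb} bounds the Nash gap of decentralized strategies by $O(N^{-1/2})$ plus a learning error, and \cite{hy} obtains $O(1/N)$ for known continuous-time models.

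\medskip
Section~\ref{sec:model} describes the game and characterizes its MFE. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:analysis} contains the upper bound, the lower bound and the finite-population bound, and Section~\ref{sec:conc} concludes.

\section{Linear-Quadratic Mean-Field Games}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_X^2=\bar x^\top Xx$. A matrix is \emph{stable} if its spectral radius is less than one.

Each of $N$ agents has a state $Z^n_t\in\RR^m$ and a control $U^n_t\in\RR^p$, with
\begin{equation}\label{eq:dyn}
Z^n_{t+1}=AZ^n_t+BU^n_t+W^n_t .
\end{equation}
The variables $Z_0^n\sim\Ns(\nu_0,\Sigma_0)$ and $W^n_t\sim\Ns(0,\Sigma_w)$ are mutually independent. A control law $\pi^n$ may use the past and present states of all agents. With $\bar Z^{-n}_t=\frac1{N-1}\sum_{n'\ne n}Z^{n'}_t$, agent $n$ pays
\begin{equation}\label{eq:cost}
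J^N_n(\pi^n,\pi^{-n})=\limsup_{h\to\infty}\frac1h\sum_{t<h}\EE\big[\|Z^n_t-\bar Z^{-n}_t\|_{C_Z}^2+\|U^n_t\|_{C_U}^2\big].
\end{equation}
We keep the standing assumptions of \cite{zzmb}: $C_Z\succeq0$, $C_U\succ0$, $(A,B)$ is controllable, and $(A,C_Z^{1/2})$ is observable. The generic agent has dynamics \eqref{eq:dyn} and cost \eqref{eq:cost}, with $\bar Z^{-n}$ replaced by a deterministic trajectory $\bar Z$.

For $X\succeq0$ let $R_X=C_U+B^\top XB$ and $\Ks(X)=R_X^{-1}B^\top XA$. The Riccati equation with state weight $Q\succeq0$ is
\begin{equation}\label{eq:dare}
X=Q+A^\top XA-\Ks(X)^\top R_X\Ks(X).
\end{equation}
If $X\succeq0$ solves it, $K=\Ks(X)$ and $F=A-BK$, then direct expansion gives
\begin{gather}
C_UK=B^\top XF,\qquad X=Q+A^\top XF=Q+K^\top C_UK+F^\top XF,\label{eq:id}\\
\|x\|_Q^2+\|u\|_{C_U}^2+\|Ax+Bu\|_X^2-\|x\|_X^2=\|u+Kx\|_{R_X}^2\label{eq:cs}
\end{gather}
for all complex $x,u$. We use the following standard facts \cite{lr}. If $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable, then \eqref{eq:dare} has a unique solution $X\succeq0$. The gain $\Ks(X)$ is stabilizing, and its cost matrix $X$ is the least among the cost matrices of stabilizing gains.

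For $Q\in\{C_Z,0\}$ and $s>0$, let $X_s$ be the solution with weight $Q+s^2I$. As $s\downarrow0$ it decreases to a solution $X_0$ with weight $Q$, and $A-B\Ks(X_0)$ has spectral radius at most one. Call this limit $P$ when $Q=C_Z$ and $\Pi$ when $Q=0$, so that $P\succeq\Pi\succeq0$. Define
\[
K_1^*=\Ks(P),\quad H=A-BK_1^*,\quad L^*=\Ks(\Pi),\quad F^*=A-BL^*,\quad K_2^*=L^*-K_1^*,
\]
and $K^*=[K_1^*\ K_2^*]$. The matrix $H$ is stable.

An average cost does not determine transient behavior. As in \cite[Eqs.~(7)--(9)]{zzmb}, the response to $\bar Z$ is therefore taken to be the tracking controller
\begin{equation}\label{eq:br}
\mu_t(Z)=-K_1^*Z-R_P^{-1}B^\top\lambda_{t+1},\qquad \lambda_t=-\sum_{j\ge0}(H^\top)^jC_Z\bar Z_{t+j}.
\end{equation}

\begin{definition}
A polynomially bounded trajectory $\bar Z$ and its controller \eqref{eq:br} form an MFE if $\bar Z_0=\nu_0$ and $\bar Z_{t+1}=A\bar Z_t+B\bar U_t$, where $\bar U_t=\mu_t(\bar Z_t)$. The MFE is \emph{bounded} if $\sup_t\|\bar Z_t\|<\infty$. It has \emph{finite energy} if $\sum_t\|\bar U_t\|^2<\infty$.
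\end{definition}

The equilibria of \cite{zzmb} are the bounded ones. Finite energy also admits, for example, a flock that coasts at constant velocity. Part (ii) below is the classical reflection property of minimum-energy control.

\begin{proposition}\label{prop:mfe}
(i) For each $\nu_0$ there is exactly one finite-energy MFE, namely $\bar Z^*_t=(F^*)^t\nu_0$ with $\mu^*_t(Z)=-K_1^*Z-K_2^*\bar Z_t^*$. Every bounded MFE has finite energy.

(ii) The eigenvalues of $F^*$ are those of $A$, with each $\lambda$ outside the closed unit disc replaced by $1/\lambda$. The two matrices have the same Jordan blocks on the unit circle.
\end{proposition}

\begin{proof}
(i) Put $\psi_t=P\bar Z_t+\lambda_t$. Given $\bar Z_{t+1}=A\bar Z_t+B\bar U_t$, the formula for $\bar U_t$ is equivalent to $C_U\bar U_t=-B^\top\psi_{t+1}$. When it holds, \eqref{eq:id} gives $A^\top\psi_{t+1}=(P-C_Z)\bar Z_t+H^\top\lambda_{t+1}$. Also, $\lambda$ is the only polynomially bounded solution of $\lambda_t=H^\top\lambda_{t+1}-C_Z\bar Z_t$. Hence MFEs correspond to the polynomially bounded solutions of
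\begin{equation}\label{eq:ham}
\bar Z_{t+1}=A\bar Z_t+B\bar U_t,\qquad C_U\bar U_t=-B^\top\psi_{t+1},\qquad \psi_t=A^\top\psi_{t+1}
\end{equation}
with $\bar Z_0=\nu_0$. By \eqref{eq:id} for $\Pi$, one solution is $\bar Z_t=(F^*)^t\nu_0$, $\bar U_t=-L^*\bar Z_t$, $\psi_t=\Pi\bar Z_t$. It satisfies $\sum_t\|\bar U_t\|_{C_U}^2\le\|\nu_0\|_\Pi^2$, and its controller is $-K_1^*(Z-\bar Z_t)+\bar U_t=\mu_t^*(Z)$.

Every solution of \eqref{eq:ham} satisfies
\begin{equation}\label{eq:energy}
\psi_{t+1}^\top\bar Z_{t+1}-\psi_t^\top\bar Z_t=-\|\bar U_t\|_{C_U}^2 .
\end{equation}
If $\bar Z$ is bounded, so is $\psi$, and \eqref{eq:energy} gives finite energy. Under finite energy, $B^\top(A^\top)^j\psi_t=B^\top\psi_{t-j}\to0$ for each $j$, so $\psi_t\to0$ by controllability. All $\psi_t$ lie in the range of $(A^\top)^m$, on which $A^\top$ is invertible. Thus $\psi$ is an orbit of a linear map, and its convergence is exponential. Summing \eqref{eq:energy} for the difference of two finite-energy MFEs now shows that their controls agree.

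(ii) By \eqref{eq:id}, $L^*$ vanishes on $\ker\Pi$ and this subspace is invariant under $F^*$. So $A=F^*$ on it. On the quotient by $\ker\Pi$, the identity $\Pi=A^\top\Pi F^*$ says that the map induced by $F^*$ is the inverse adjoint, for the inner product $\Pi$, of the map induced by $A$. Since $F^*$ has spectral radius at most one, it remains to exclude unimodular eigenvalues on the quotient. Suppose that $F^*x-\lambda x\in\ker\Pi$, $|\lambda|=1$ and $\Pi x\ne0$. Then \eqref{eq:id} gives $L^*x=0$, hence $B^\top\Pi x=0$, and also $\Pi x=\lambda A^\top\Pi x$. This contradicts controllability.
\end{proof}

Throughout, $k\in\{1,\dots,m\}$ and $M\ge1$ are any numbers such that
\begin{equation}\label{eq:growth}
\|(F^*)^t\|\le M(t+1)^{k-1}\qquad(t\ge0).
\end{equation}
This is no restriction on the game. By Proposition~\ref{prop:mfe}, the least possible $k$ is the size of the largest Jordan block of $A$ on the unit circle, or $1$ if there is none. A bounded MFE exists for every $\nu_0$ if and only if $k=1$ is possible. The assumption in \cite{zzmb} is
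\begin{equation}\label{eq:contr}
\|H\|+\frac{\|BR_P^{-1}B^\top\|\,\|C_Z\|}{(1-\|H\|)^2}<1 .
\end{equation}
It implies $\|F^*\|<1$ by \cite[Proposition~1]{zzmb}, and so allows $k=M=1$.

Finally, let $J(K,F)$ be the cost of the generic agent when $\bar Z_t=F^t\nu_0$ and $U_t=-K_1Z_t-K_2\bar Z_t$. At equilibrium $Z_t-\bar Z_t^*$ has state matrix $H$ and $\bar U_t\to0$, so $J(K^*,F^*)=\tr(P\Sigma_w)$.

\section{Regularized Actor-Critic Algorithm for Non-stationary LQ-MFGs}\label{sec:alg}

As in \cite{zzmb}, the learner knows none of the model parameters. It is given a gain $K_b$ such that $F_b=A-BK_b$ is stable. It chooses the trajectory that the generic agent tracks, and it observes states, controls and instantaneous costs. We choose $\bar Z\equiv0$ and collect a single trajectory under
\begin{equation}\label{eq:data}
U_t=-K_bZ_t+\zeta_t,\qquad \zeta_t\sim\Ns(0,I)\ \text{i.i.d.}
\end{equation}
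The chain is not assumed to have mixed. With $Y_t=(Z_t^\top,U_t^\top)^\top$, put
\[
\Psi=\sum_{t<T}Y_tY_t^\top,\qquad \Psi_+=\sum_{t<T}Z_{t+1}Y_t^\top,\qquad E_K=\begin{bmatrix}I\\-K\end{bmatrix}.
\]

By Proposition~\ref{prop:mfe}, it suffices to learn one gain for $Q=C_Z$ and one for $Q=0$. We add $\tau^2I$ to each weight, with $\tau$ of the order of the statistical error. The analysis shows that this is enough to make the learned gains stabilizing, and small enough to preserve the optimal rate for every $k$ and $M$.

Given $K$, the \emph{critic} finds the action-value matrix $\Theta$ from the linear equation
\begin{equation}\label{eq:critic}
\Psi\Theta\Psi=\Psi\diag(Q+\tau^2I,\,C_U)\Psi+\Psi_+^\top E_K^\top\Theta E_K\Psi_+ .
\end{equation}
This is a least-squares version of the matrix Bellman equation used for Q-learning in \cite{lam}. The \emph{actor} takes the greedy gain $\Theta_{22}^{-1}\Theta_{21}$, where the blocks correspond to state and control.

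\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Regularized actor-critic for LQ-MFG}
\begin{enumerate}\setlength{\itemsep}{1pt}
\item \textbf{Input:} $K_b$, sample size $T$, number of iterations $S$, and $\tau\in(0,1]$.
\item Run \eqref{eq:data} for $T$ steps. Solve the linear equations $c_t=\|Z_t\|^2_{C_Z}+\|U_t\|^2_{C_U}$, where $c_t$ is the observed cost, for $C_Z$ and $C_U$.
\item For each $Q\in\{C_Z,0\}$, set $K^{(0)}=K_b$ and repeat for $r=0,\dots,S-1$:

\quad\textbf{Critic step:} solve \eqref{eq:critic} with $K=K^{(r)}$.

\quad\textbf{Actor step:} set $K^{(r+1)}=\Theta_{22}^{-1}\Theta_{21}$.
\item Let $\hat K_1$ and $\hat L$ be the final gains for $Q=C_Z$ and $Q=0$, and let $\hat K_2=\hat L-\hat K_1$.
\item \textbf{Output:} $\hat K=[\hat K_1\ \hat K_2]$ and $\hat F=\Psi_+\Psi^{-1}E_{\hat L}$.
\end{enumerate}
\end{minipage}}
\end{center}

All iterations reuse the same data. Let $[\hat A\ \hat B]=\Psi_+\Psi^{-1}$. If $\hat A-\hat BK$ is stable, then so is $E_K[\hat A\ \hat B]$. In that case \eqref{eq:critic} has a unique solution, and $E_K^\top\Theta E_K$ is the cost matrix of $K$ for $(\hat A,\hat B)$. Algorithm~1 is thus algebraically the same as Hewer's policy iteration \cite{hewer} on the least-squares model. Unlike the gradient-based critic of \cite{zzmb}, it is a form of certainty equivalence, and we analyze it as such.

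\section{Analysis}\label{sec:analysis}

Let $\Gamma=\sum_{t<m}F_b^t(\Sigma_w+BB^\top)(F_b^t)^\top$, which is positive definite by controllability. Let $\beta\ge2$ be an upper bound for
\begin{equation}\label{eq:beta}
\text{the norms of }A,\,B,\,C_Z,\,C_U,\,C_U^{-1},\,\Sigma_w,\,\Sigma_0,\,\nu_0,\,K_b,\,\Gamma^{-1},\quad\text{and}\quad\sum_{t\ge0}\|F_b^t\|,\ \ \sum_{t\ge0}\|H^t\|.
\end{equation}
These quantities are finite in every game, and none involves $F^*$. The letter $C$ denotes a constant that is bounded by a universal polynomial in $(\beta,m,p)$ and may change from line to line. $C_0$ and $C_1$ are fixed constants of this kind.

\subsection{Non-asymptotic convergence}

We start with the statistical error of the critic. The argument is standard.

\begin{proposition}\label{prop:ls}
Let $\delta\in(0,1)$ and $T\ge C\log(2/\delta)$. With probability at least $1-\delta$, the observed costs determine $C_Z$ and $C_U$, the matrix $\Psi$ is invertible, and
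\[
\|[\hat A\ \hat B]-[A\ B]\|\le C\sqrt{\log(2/\delta)/T}.
\]
\end{proposition}

\begin{proof}
Each of $Y_{m+1},Y_{2(m+1)},\dots$ has a nondegenerate Gaussian law given the preceding ones. A nonzero quadratic form vanishes only on a null set. So each of these samples almost surely lowers the dimension of the space of forms that vanish on the data, until that space is zero. At most $(m+p)^2$ of them are needed to determine the weights.

We have $\EE\|Y_t\|^2\le C$, and $\operatorname{Cov}(Y_t)\succeq I/C$ for $t\ge m$. Hence $TI/C\preceq\EE\Psi\preceq CTI$. By Young's convolution inequality and $\sum_t\|F_b^t\|\le\beta$, the variable $f=(v^\top\Psi v)^{1/2}$, for $\|v\|\le2$, is a $C$-Lipschitz function of the standard Gaussians that generate the trajectory. Gaussian concentration and $\operatorname{Var}f\le C$ \cite{blm} give $|f-(\EE f^2)^{1/2}|\le C\sqrt{\log(2/\delta)}$ for all sums and differences $v$ of two coordinate vectors, with probability at least $1-\delta/2$. By polarization, $\|\Psi-\EE\Psi\|\le C\sqrt{T\log(2/\delta)}$. Hence $TI/C\preceq\Psi\preceq CTI$.

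The estimation error equals $(\sum_tW_tY_t^\top)\Psi^{-1}$. For real $\theta$, the process $\exp\sum_{t<n}(\theta W_{t,i}Y_{t,j}-\theta^2\beta Y_{t,j}^2/2)$ is a supermartingale. Apply Markov's inequality with $\theta=\pm\sqrt{\log(2/\delta)/T}$, and use $\Psi\preceq CTI$. Outside a further event of probability $\delta/2$, every entry of $\sum_tW_tY_t^\top$ is then at most $C\sqrt{T\log(2/\delta)}$ in absolute value.
\end{proof}

The next lemma takes the place of exponential stability. Comparisons of this kind between $\ell^1$ and $H^\infty$ norms go back to \cite{bd}.

\begin{lemma}\label{lem:rat}
Let $F\in\RR^{m\times m}$ be stable, let $D$ be a real matrix with $m$ columns, and suppose that $\|D(zI-F)^{-1}\|\le\gamma$ for $|z|=1$. Then
\[
\|DF^t\|\le\frac{m\gamma}{t+1},\qquad \sum_{t\ge0}\|DF^t\|\le\pi m^3\gamma .
\]
\end{lemma}

\begin{proof}
Replacing $D$ by $(D^\top D)^{1/2}$, we may assume that it is square. For unit vectors $a,b$, the function $f(w)=\sum_ta^\top DF^tb\,w^{t+1}$ is rational of degree at most $m$, has no pole in the closed unit disc, and satisfies $|f|\le\gamma$ on the circle. Spijker's lemma \cite{spijker} states that such a function satisfies
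\[
\|f'\|_1:=\frac1{2\pi}\int_0^{2\pi}|f'(e^{i\theta})|\,d\theta\le m\gamma .
\]
The Taylor coefficients of $f'$ are $g_t=(t+1)a^\top DF^tb$. The bound $|g_t|\le\|f'\|_1$ gives the first claim. Hardy's inequality $\sum_t|g_t|/(t+1)\le\pi\|f'\|_1$ \cite{duren}, applied to each of the $m^2$ entries, gives the second.
\end{proof}

Fix $Q\in\{C_Z,0\}$. For $s\ge0$ put $K_s=\Ks(X_s)$ and $F_s=A-BK_s$. In Lemma~\ref{lem:gain} and Proposition~\ref{prop:pert}, $(k,M)$ is as in \eqref{eq:growth} if $Q=0$, and stands for $(1,\beta)$ if $Q=C_Z$. In both cases $\|F_0^t\|\le M(t+1)^{k-1}$. Define
\[
\omega(s)=(Ms)^{1/k},\quad D_s(K)=\begin{bmatrix}Q^{1/2}\\ sI\\ C_U^{1/2}K\end{bmatrix},\quad \ell(D,F)=\sum_{t\ge0}\|DF^t\|,\quad V(D,F)=\sum_{t\ge0}(DF^t)^\top DF^t .
\]
Thus $V(D_s(K),A-BK)$ is the cost matrix of $K$ for the weight $Q+s^2I$. For $0<s\le1$ we have $\omega(s)\ge s$, and $\ell(D_s(K),F)<\infty$ implies that $F$ is stable. We will often use the identity
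\begin{equation}\label{eq:duh}
G^t-F^t=\sum_{j<t}G^{t-1-j}(G-F)F^j .
\end{equation}

\begin{lemma}\label{lem:gain}
There is $C_0\ge1$ such that the following hold for all $s\in(0,1]$.

(a) Let $\|A'\|$, $\|B'\|$ and $\sum_t\|(A'-B'K_b)^t\|$ be at most $2\beta$. Let $X$ and $K$ be the Riccati solution and gain of $(A',B')$ for the weight $Q+s^2I$. Then $\|X\|$, $\|K\|$ and $\ell(D_s(K),A'-B'K)$ are at most $C_0$.

(b) Let $K$ be any gain and $F=A-BK$. If $\|K\|$ and $\ell(D_s(K),F)$ are at most $4C_0$, then
\[
\ell(K-K_0,F)\le C,\qquad \sup_t\|F^t\|\le C\,\omega(s)/s .
\]
\end{lemma}

\begin{proof}
(a) Comparison with the cost of $K_b$ bounds $X$, and hence $K$. Let $F=A'-B'K$. For $|z|=1$ and $v\in\mathbb C^p$, set
\begin{equation}\label{eq:test}
x=(zI-F)^{-1}B'v,\qquad u=v-Kx .
\end{equation}
Then $A'x+B'u=zx$, so the two terms with weight $X$ in \eqref{eq:cs} cancel. What remains is Kalman's return-difference identity
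\[
\|x\|^2_{Q+s^2I}+\|v-Kx\|_{C_U}^2=\|v\|^2_{C_U+B'^\top XB'} .
\]
It gives $\|D_s(K)(zI-F)^{-1}B'\|\le C$. The factor $B'$ can be removed by the resolvent identity
\begin{equation}\label{eq:res}
(zI-F)^{-1}=\big[I+(zI-F)^{-1}B'(K_b-K)\big](zI-A'+B'K_b)^{-1},
\end{equation}
whose last factor has norm at most $2\beta$. So $\|D_s(K)(zI-F)^{-1}\|\le C$, and Lemma~\ref{lem:rat} applies.

(b) Take $x,u$ as in \eqref{eq:test}, with $(A',B')=(A,B)$. The hypothesis gives $\|D_s(K)(zI-F)^{-1}\|\le4C_0$. Now apply \eqref{eq:cs} with the \emph{unregularized} solution $X_0$:
\[
\|v-(K-K_0)x\|_{R_{X_0}}^2=\|x\|_Q^2+\|v-Kx\|_{C_U}^2\le C\|v\|^2 .
\]
Thus $\|(K-K_0)(zI-F)^{-1}B\|\le C$. By \eqref{eq:res} and Lemma~\ref{lem:rat}, $\ell(K-K_0,F)\le C$. Since $F_0-F=B(K-K_0)$, identity \eqref{eq:duh} with $G=F_0$ yields
\[
\|F^t\|\le CM(t+1)^{k-1}.
\]
On the other hand $\|(zI-F)^{-1}\|\le4C_0/s$, so Lemma~\ref{lem:rat} yields
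\begin{equation}\label{eq:decay}
\|F^t\|\le \frac{C}{s(t+1)} .
\end{equation}
The geometric mean of these two bounds, with weights $1/k$ and $1-1/k$, is $CM^{1/k}s^{1/k-1}$.
\end{proof}

We can now prove the perturbation bound.

\begin{proposition}\label{prop:pert}
There is $C_1$ with the following property. Let $\tau\in(0,1]$ and $\|[\hat A\ \hat B]-[A\ B]\|\le\tau/C_1$. Then $(\hat A,\hat B)$ satisfies the hypothesis of Lemma~\ref{lem:gain}(a). Let $\tilde X$ and $\tilde K$ be its Riccati solution and gain for the weight $Q+\tau^2I$. Every $K$ with $\|K-\tilde K\|\le\tau/C_1$ stabilizes both $(A,B)$ and $(\hat A,\hat B)$, and satisfies
\[
\|K-K_0\|\le C\omega(\tau).
\]
Moreover, with $F=A-BK$,
\begin{equation}\label{eq:extra}
\ell(K,F)+\ell(K-K_0,F)\le C,\qquad \sum_{t\ge0}\|(K-K_0)F^t\|^2\le C\omega(\tau).
\end{equation}
\end{proposition}

\begin{proof}
For large $C_1$, the matrix $\hat A-\hat BK_b$ is within $1/(2\beta)$ of $F_b$. By \eqref{eq:duh}, each partial sum $\sigma$ of $\sum_t\|(\hat A-\hat BK_b)^t\|$ satisfies $\sigma\le\beta+\sigma/2$. This proves the first claim.

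\emph{Step 1: the bias.} Let $0<s\le1/2$. Using the gain $K_s$ in the problem with weight $Q+4s^2I$ gives
\[
0\preceq X_{2s}-X_s\preceq3s^2\sum_t(F_s^t)^\top F_s^t .
\]
By Lemma~\ref{lem:gain}, $\sum_t\|F_s^t\|\le C_0/s$ and $\sup_t\|F_s^t\|\le C\omega(s)/s$. Hence $\|X_{2s}-X_s\|\le C\omega(s)$. Sum over $s=2^{-i}\tau$, $i\ge1$. Since $\sum_{i\ge1}2^{-i/k}\le2m$, we obtain
\begin{equation}\label{eq:bias}
\|X_\tau-X_0\|\le C\omega(\tau).
\end{equation}

\emph{Step 2: nearby closed loops.} Let $D,D'$ be of the form $D_\tau(\cdot)$, and let $G,G'$ be square matrices with
\[
\ell(D,G)\le C_0,\qquad\|D-D'\|\le\tau,\qquad\|G-G'\|\le\tau/(2C_0).
\]
We claim that
\begin{equation}\label{eq:near}
\ell(D',G')\le4C_0,\qquad \|V(D,G)-V(D',G')\|\le C\tau\min\Big\{\sup_t\|G^t\|,\ \sup_t\|G'^t\|\Big\}.
\end{equation}
Since $\|Dx\|\ge\tau\|x\|$, identity \eqref{eq:duh} shows that each partial sum $\sigma$ of $\ell(D,G')$ satisfies
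\[
\sigma\le C_0+C_0\|G-G'\|\sigma/\tau\le C_0+\sigma/2 .
\]
Also $\|D'x\|\le2\|Dx\|$, which gives the first bound. Next,
\[
DG^t-D'G'^t=\sum_{j<t}DG^{t-1-j}(G-G')G'^j+(D-D')G'^t
\]
has norm at most $C\tau\sup_j\|G'^j\|$. Exchanging the two pairs gives the bound $C\tau\sup_j\|G^j\|$ as well. The claim follows from
\[
\|V(D,G)-V(D',G')\|\le\big(\ell(D,G)+\ell(D',G')\big)\sup_t\|DG^t-D'G'^t\| .
\]

\emph{Step 3: comparison.} We try the optimal gain of each system on the other one. In each use of Step~2, its hypotheses follow from Lemma~\ref{lem:gain}(a) once $C_1$ is large in terms of $C_0$ and $\beta$.

First take $D=D'=D_\tau(K_\tau)$, $G=F_\tau$ and $G'=\hat A-\hat BK_\tau$. Then $G'$ is stable. Optimality of $\tilde X$, \eqref{eq:near} and Lemma~\ref{lem:gain}(b) for $K_\tau$ give
\[
\tilde X\preceq V(D',G')\preceq X_\tau+C\omega(\tau)I .
\]
Next take $D=D_\tau(\tilde K)$, $G=\hat A-\hat B\tilde K$, $D'=D_\tau(K)$ and $G'=F$. Then $\ell(D_\tau(K),F)\le4C_0$. So $F$ is stable, Lemma~\ref{lem:gain}(b) applies to $K$, and the first bound in \eqref{eq:extra} holds. Optimality of $X_\tau$ and \eqref{eq:near} give
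\[
X_\tau\preceq V(D_\tau(K),F)\preceq\tilde X+C\omega(\tau)I .
\]
The same choice with $G'=\hat A-\hat BK$ shows that this matrix is stable too.

Together with \eqref{eq:bias}, these inequalities put both $\tilde X$ and $V(D_\tau(K),F)$ within $C\omega(\tau)$ of $X_0$. The gain $(C_U+B^\top XB)^{-1}B^\top XA$ is $C$-Lipschitz in $(A,B,X)$ when these have norm at most $C$ and $X\succeq0$. Hence $\|K-K_0\|\le C\omega(\tau)$. Finally, summing \eqref{eq:cs} for $X_0$ along the trajectory $F^tx$ gives
\[
\sum_t\|(K-K_0)F^tx\|^2_{R_{X_0}}\le x^\top\big(V(D_\tau(K),F)-X_0\big)x\le C\omega(\tau)\|x\|^2 .
\]
Summing over an orthonormal basis completes the proof of \eqref{eq:extra}.
\end{proof}

\begin{theorem}\label{thm:main}
Consider any game satisfying the standing assumptions, with $k,M$ as in \eqref{eq:growth}. Let $\tau\in(0,1]$, $\delta\in(0,1)$,
\[
T\ge C\tau^{-2}\log(2/\delta),\qquad S\ge C\tau^{-1}\log(2/\tau).
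\]
With probability at least $1-\delta$, the matrices $\hat F$, $A-B\hat K_1$ and $A-B(\hat K_1+\hat K_2)$ given by Algorithm~1 are stable, and
\[
\|\hat F-F^*\|+\|\hat K-K^*\|\le C(M\tau)^{1/k},\qquad \|\hat K_1-K_1^*\|\le C\tau,\qquad 0\le J(\hat K,\hat F)-J(K^*,F^*)\le C\tau^2 .
\]
In particular, accuracy $\epsilon\in(0,1)$ is reached with $T=C^{k}M^2\epsilon^{-2k}\log(2/\delta)$ samples in total.
\end{theorem}

\begin{proof}
Work on the event of Proposition~\ref{prop:ls}, on which the estimation error is at most $\tau/C_1$. Fix $Q$. Put $\tilde F=\hat A-\hat B\tilde K$, and let $V_r$ be the cost matrix of $K^{(r)}$ for $(\hat A,\hat B)$ and the weight $Q+\tau^2I$. The gain $K_b$ stabilizes this system, and $\|V_0\|\le C$. By Hewer's theorem \cite{hewer}, every $K^{(r)}$ stabilizes it and $\tilde X\preceq V_{r+1}\preceq V_r$. Since $K^{(r+1)}$ is greedy for $V_r$, it follows that
\[
V_{r+1}\preceq D_\tau(\tilde K)^\top D_\tau(\tilde K)+\tilde F^\top V_r\tilde F,\qquad\text{that is,}\qquad V_{r+1}-\tilde X\preceq\tilde F^\top(V_r-\tilde X)\tilde F .
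\]
As in \eqref{eq:decay}, Lemmas~\ref{lem:rat} and~\ref{lem:gain}(a) give $\|\tilde F^n\|\le1/2$ for some $n\le C/\tau$. So $\|V_r-\tilde X\|$ shrinks by a factor of four every $n$ iterations, and $\|K^{(S)}-\tilde K\|\le\tau/C_1$.

Proposition~\ref{prop:pert} now gives the stability claims, $\|\hat K_1-K_1^*\|\le C\tau$ and $\|\hat L-L^*\|\le C(M\tau)^{1/k}$. The bounds for $\hat K_2$ and $\hat F=\hat A-\hat B\hat L$ follow.

Let $G=A-B\hat K_1$. By \eqref{eq:duh} and \eqref{eq:extra}, $\sum_t\|G^t\|\le\beta+\beta\|B\|\,\ell(\hat K_1-K_1^*,G)\le C$. Since $\hat F$ is stable, the reference trajectory does not affect $J(\hat K,\hat F)$. Hence \eqref{eq:cs} for $P$ gives
\[
J(\hat K,\hat F)-\tr(P\Sigma_w)=\sum_{t\ge0}\big\|R_P^{1/2}(\hat K_1-K_1^*)G^t\Sigma_w^{1/2}\big\|_{\rm Frob}^2\le C\tau^2 .
\]
For the last statement take $\tau=(\epsilon/C)^k/M$.
\end{proof}

Under \eqref{eq:contr}, and at the confidence level $\delta=\epsilon^5$ used in \cite{zzmb}, Theorem~\ref{thm:main} needs $O(\epsilon^{-2}\log(1/\epsilon))$ samples. It also improves the cost error from $O(\epsilon)$ to $O(\epsilon^2)$. For a given sample size, the choice $\tau=C\sqrt{\log(2/\delta)/T}$ requires a bound $\beta$, but neither $k$ nor $M$.

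\subsection{Matching lower bound}

Fix $m$ and $p$. Let $\mathcal G(\beta,k,M)$ be the class of games, each with its gain $K_b$, that satisfy \eqref{eq:growth} and \eqref{eq:beta}. A \emph{learner} receives $K_b$, controls the generic agent for $T$ steps by any adaptive randomized rule, observes states and costs, and returns $\hat F$. Unbounded signals would make the noise irrelevant, so we impose a power limit $\sum_{t<T}\EE\|Z_t\|^2\le bT$ on every game in the class. Here $b$ is any constant large enough, in terms of $(\beta,m,p)$, to admit \eqref{eq:data}. Let $T^*(\epsilon,\delta)$ be the least $T$ for which some learner achieves $\PP(\|\hat F-F^*\|\le\epsilon)\ge1-\delta$ throughout the class.

\begin{theorem}\label{thm:lower}
There are $\beta_0,M_0,\epsilon_0>0$, depending only on $m$ and $p$, such that for all $1\le k\le m$, $\beta\ge\beta_0$, $M\ge M_0$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$,
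\[
T^*(\epsilon,\delta)=\Theta\Big(\min\big\{M^2\epsilon^{-2k},\ \epsilon^{-2m}\big\}\log(1/\delta)\Big).
\]
The implied constants depend only on $\beta,m,p,b$.
\end{theorem}

\begin{proof}
Put $j=m-k$. We first bound the powers of a matrix $F$ whose eigenvalues $z_1,\dots,z_m$ lie in the closed unit disc, with $j$ of them of modulus at most $1-a/2$. Newton's interpolation formula gives $F^t=\sum_{i<m}g_{t,i}\prod_{l\le i}(F-z_lI)$, where $g_{t,i}$ is the sum of all monomials of degree $t-i$ in $z_1,\dots,z_{i+1}$. Sum a geometric series in each of the $j$ small eigenvalues, and count monomials in the other $k$. This gives $|g_{t,i}|\le(2/a)^j(t+1)^{k-1}$, so
\begin{equation}\label{eq:newton}
\|F^t\|\le m(1+\|F\|)^{m-1}(2/a)^j(t+1)^{k-1}.
\end{equation}

\emph{Upper bound.} Lemma~\ref{lem:gain}(a) gives $\|F^*\|\le C$. By the case $j=0$ of \eqref{eq:newton}, every game in the class also satisfies \eqref{eq:growth} with the pair $(m,C^m)$. Apply Theorem~\ref{thm:main} with the better of the two pairs.

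\emph{Lower bound.} Below, $c_1,c_2,c_3$ are positive constants that depend only on $m$ and $p$. For $0<a\le1/8$ and $0<\theta\le4^{-m}a$, let
\[
\chi(z)=(z-1)^k(z-1+a)^j,\qquad \eta=\chi(1+\theta)=\theta^k(\theta+a)^j .
\]
Let $A$ and $A'$ be the companion matrices of $\chi$ and $\chi-\eta$, with the coefficients in the last row. Then $\|A-A'\|=\eta$. In both games, let the first column of $B$ be the last coordinate vector and let its other columns be zero. Let $C_Z,C_U,\Sigma_w,\Sigma_0$ be identity matrices and let $\nu_0$ be a fixed unit vector. Choose the common gain $K_b$ to cancel the last row of $A$.

Both $A-BK_b$ and $A'-BK_b$ have norm at most one, and their $m$th powers are $0$ and $\eta I$. In both games $\Gamma\succeq I$, the matrix $P$ lies between $I$ and the cost matrix of $K_b$, and $H^\top PH\preceq P-I$. So both satisfy \eqref{eq:beta} with some $\beta_0$ independent of $a$ and $\theta$. Let $F$ and $F'$ be their equilibrium matrices.

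We show that $F$ and $F'$ are far apart. Put $\Delta=(1-a)^j\ge(7/8)^m$. By Proposition~\ref{prop:mfe}(ii), $|\det F|=\Delta$. Since $\eta\le\theta\Delta$, we have $|\det A'|\le(1+\theta)\Delta$. The eigenvalue $1+\theta$ of $A'$ is reflected in $F'$, and no eigenvalue grows in modulus. Hence $|\det F'|\le\Delta/(1+\theta)$. The determinant is Lipschitz on bounded sets, so
\[
\|F-F'\|\ge c_1\theta .
\]

Next we bound their powers. On the circle $|z-1+a|=a/2$ we have $|\chi(z)|\ge(a/2)^m>\theta^k(2a)^j\ge\eta$. By Rouch\'e's theorem, $\chi-\eta$ has $j$ roots inside this circle, as $\chi$ does. So \eqref{eq:newton} bounds both $\|F^t\|$ and $\|F'^t\|$ by $c_2a^{-j}(t+1)^{k-1}$, with $c_2\ge1$.

Now choose $\theta=3\epsilon/c_1$ and $M_0=8^mc_2$. Take
\[
a=\max\big\{4^m\theta,\ (c_2/M)^{1/j}\big\}\ \text{ if }j\ge1,\qquad a=1/8\ \text{ if }j=0 .
\]
For small $\epsilon_0$ these choices satisfy $4^m\theta\le a\le1/8$. Both games belong to $\mathcal G(\beta,k,M)$, we have $\|F-F'\|\ge3\epsilon$, and
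\[
\eta\le\theta^k(2a)^j\le c_3\max\{\epsilon^m,\ \epsilon^k/M\}.
\]

Let $\PP$ and $\PP'$ be the laws of the learner's observations and output in the two games. Only the transition kernels differ, so the chain rule for relative entropy gives
\[
\mathrm{KL}(\PP,\PP')=\frac12\sum_{t<T}\EE\|(A-A')Z_t\|^2\le\frac{\eta^2bT}2 .
\]
For the event $\mathcal E=\{\|\hat F-F\|\le\epsilon\}$, a successful learner has $\PP(\mathcal E^c)+\PP'(\mathcal E)\le2\delta$. By the Bretagnolle--Huber inequality \cite[Theorem~14.2]{ls}, this sum is at least $\frac12e^{-\mathrm{KL}(\PP,\PP')}$. Therefore $T\ge2\log(1/(4\delta))/(b\eta^2)$, as required.
\end{proof}

For $m=k=2$, the hard pair is the double integrator and a perturbation of it, and the complexity is $\Theta(\epsilon^{-4}\log(1/\delta))$. The rate $\epsilon^{-2}\log(1/\delta)$ cannot be improved even under \eqref{eq:contr}. Indeed, the scalar games with $B=C_Z=C_U=\Sigma_w=1$ and $A\in\{0,3\epsilon\}$ satisfy \eqref{eq:contr} for small $\epsilon$ and have $F^*=A$, so the last paragraph of the proof applies to them.

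\subsection{Approximate $\epsilon$-NE bound}

In the $N$-agent game, let each agent use the law $\hat\mu^n$ given by
\[
U^n_t=-\hat K_1Z^n_t-\hat K_2\bar Z^{-n}_t .
\]
This law reads the empirical average, as the information structure permits. The law in \cite[Theorem~2]{zzmb} uses a precomputed trajectory instead. By observability there is a matrix $G$ such that $A-GC_Z^{1/2}$ is stable. In this subsection, $\beta$ also bounds $\|G\|$ and $\sum_t\|(A-GC_Z^{1/2})^t\|$.

\begin{theorem}\label{thm:nash}
Let $\tau\le1/C$ and $N\ge C$, and put $\bar\omega=\min\{1,(M\tau)^{1/k}\}$. On the event of Theorem~\ref{thm:main}, every agent $n$ satisfies
\[
J_n^N(\hat\mu^n,\hat\mu^{-n})-\inf_{\pi^n}J_n^N(\pi^n,\hat\mu^{-n})\le C\Big(\tau^2+\frac{\bar\omega}N+\frac1{N^2}\Big).
\]
Hence, for small $\epsilon$, an $\epsilon$-NE is obtained in every game with $T=O(\epsilon^{-1}\log(2/\delta))$ and $N\ge C/\epsilon$. If $k=1$, it is obtained with $T=O(M^2\epsilon^{-1}\log(2/\delta))$ and $N\ge C\epsilon^{-1/2}$.
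\end{theorem}

\begin{proof}
Let agent $n$ use controls $u_t$ with finite second moments, as every law of finite cost does. Put $x=Z^n$, $y=\bar Z^{-n}$, $d=x-y$, $\alpha=1/(N-1)$ and $F=A-B\hat L$. The average of $\bar Z^{-n'}$ over $n'\ne n$ is $y+\alpha d$. So the average control of the other agents is $-\hat Ly-\alpha\hat K_2d$. Define
\[
e=(\hat L-L^*)y+\alpha\hat K_2d,\qquad v=u+L^*y+e,\qquad \xi=v+K_1^*d,\qquad q=\xi+K_2^*d .
\]
Let $\bar W$ be the average noise of the other agents, which has covariance $\alpha\Sigma_w$. Then
\begin{equation}\label{eq:dy}
\begin{aligned}
y_{t+1}&=Fy_t-\alpha B\hat K_2d_t+\bar W_t,\\
d_{t+1}&=Ad_t+Bv_t+W_t^n-\bar W_t=Hd_t+B\xi_t+W_t^n-\bar W_t .
\end{aligned}
\end{equation}
Add \eqref{eq:cs} for $P$ at $(d,v)$ and for $\Pi$ at $(x,u)$, and subtract \eqref{eq:cs} for $\Pi$ at $(d,v)$. Note that $v+L^*d=q$ and $u+L^*x=q-e$. With $\Upsilon_t=\|d_t\|^2_{P-\Pi}+\|x_t\|_\Pi^2\ge0$, the stage cost $c_t$ of agent $n$ satisfies
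\begin{equation}\label{eq:pot}
\EE[c_t+\Upsilon_{t+1}-\Upsilon_t]=\kappa+\EE\big[\|\xi_t\|_{R_P}^2-2q_t^\top R_\Pi e_t+\|e_t\|_{R_\Pi}^2\big],
\end{equation}
where $\kappa=(1+\alpha)\tr((P-\Pi)\Sigma_w)+\tr(\Pi\Sigma_w)$.

Write $|f|_h^2=\frac1h\sum_{t<h}\EE\|f_t\|^2$ and $\gamma=\alpha+\sqrt{\alpha\bar\omega}$. Split each of $d,y,q,e$ as $f=f^0+f^1$, where $f^0$ is obtained from \eqref{eq:dy} with $\xi\equiv0$ and $f^1$ is the linear response to $\xi$. Young's inequality and \eqref{eq:extra} give, for large $h$,
\[
|d^0|_h+|q^0|_h\le C,\qquad |d^1|_h+|q^1|_h\le C|\xi|_h,\qquad |e^1|_h\le C\alpha|\xi|_h,\qquad |e^0|_h\le C\gamma .
\]
In the last bound, the contribution of $y_0$ vanishes as $h\to\infty$. The independent noises $\bar W_t$ contribute a variance of at most $C\alpha\sum_t\|(\hat L-L^*)F^t\|^2\le C\alpha\bar\omega$. Averaging \eqref{eq:pot} yields
\begin{equation}\label{eq:avg}
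\frac1h\sum_{t<h}\EE c_t=b_h+|R_P^{1/2}\xi|_h^2+r_h-\frac{\EE\Upsilon_h}h,\qquad |r_h|\le C\big(\gamma|\xi|_h+\alpha|\xi|_h^2\big).
\end{equation}
Here $b_h$ collects $\kappa$, $\EE\Upsilon_0/h$ and the terms that involve only $q^0$ and $e^0$. It does not depend on the law of agent $n$, and it has a limit $b_\infty$ because $H$ and $F$ are stable.

Under $\hat\mu^n$ we have $\xi=(K_1^*-\hat K_1+\alpha\hat K_2)d$. Hence $|\xi|_h\le C(\tau+\alpha)(1+|\xi|_h)$, and so $|\xi|_h\le C(\tau+\alpha)$. By \eqref{eq:avg}, the cost of $\hat\mu^n$ is at most $b_\infty+C(\tau^2+\gamma^2)$.

Now let $\pi^n$ have finite cost. By \eqref{eq:extra}, $|\hat Ly|_h\le C(1+\alpha|d|_h)$. Write $A=(A-GC_Z^{1/2})+GC_Z^{1/2}$ and $v=u+\hat Ly+\alpha\hat K_2d$ in \eqref{eq:dy}. This gives
\[
|d|_h\le C\big(1+|C_Z^{1/2}d|_h+|u|_h+\alpha|d|_h\big).
\]
For $N\ge C$ the last term can be absorbed. So $|d|_h$ is bounded in $h$, and then so is $|y|_h$. It follows that $\EE\Upsilon_h/h\to0$ along a subsequence. For $N\ge C$ we also have $|R_P^{1/2}\xi|_h^2+r_h\ge-C\gamma^2$. By \eqref{eq:avg}, the cost of $\pi^n$ is at least $b_\infty-C\gamma^2$, which proves the bound. The last two claims follow from $\bar\omega\le1$ and, for $k=1$, from $\bar\omega/N\le M^2\tau^2+N^{-2}$.
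\end{proof}

\section{Concluding Remarks}\label{sec:conc}

The non-stationary MFE of the LQ-MFG can be learned from one trajectory of one agent, without contraction, a population simulator, or a stability margin at equilibrium. The minimax sample complexity is set by the growth of the powers of $F^*$. It is of order $\epsilon^{-2}$ when they are bounded and $\epsilon^{-2k}$ when they may grow like $t^{k-1}$. We have not optimized the dependence on the dimensions or on $\beta$, and, like \cite{zzmb}, we assume that an initial stabilizing gain is available.

\end{document}
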